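# Combining Linear Existential Rules and Property Chains: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ontologies made of linear existential rules (constant-free, of any arity) and property chains. A property chain states that a composition of binary relations, without inverses, is included in a binary relation; transitivity is the best-known example. Given a finite set $\mathcal G$ of property chains, we ask whether conjunctive query (CQ) entailment stays decidable when any number of renamed copies of $\mathcal G$ may be added to linear rules. First, we answer this question for every $\mathcal G$. Entailment is decidable if and only if $\mathcal G$ is *hereditary*: leaving out some, but not all, of the relations composed in a chain always gives a consequence of $\mathcal G$. In particular, among single chains that compose two or more relations, only transitivity is compatible with linear rules. Second, in the decidable case, every ontology and CQ have a Datalog rewriting and NL data complexity. However, once $\mathcal G$ composes two relations, no algorithm computes such rewritings, and entailment over finite models is undecidable. Third, adding transitivity to sticky or domain-restricted rules makes entailment undecidable.

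## 1 Introduction

An ontology lets a query return answers that follow from the data without being stored in it. Existential rules are a standard language for this purpose. Since conjunctive query (CQ) entailment is undecidable for arbitrary rules, one works with restricted classes [Baget et al., 2011]. Among the most basic are *linear* rules, whose bodies have one atom. They extend inclusion dependencies and the positive axioms of DL-Lite$_R$ [Calì et al., 2012a].

Linear rules cannot compose relations. They cannot say that a part of a part is a part, that whatever is located in a part is located in the whole, or that two things with a common part overlap. Such statements are called property chains, complex role inclusions, or *chain rules*. In expressive description logics, unrestricted chains cause undecidability, and decidability is recovered by a regularity condition [Horrocks and Sattler, 2004; Ortiz et al., 2011].

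For existential rules, attention has centred on transitivity. It is incompatible with guarded rules [Gottlob et al., 2013], but can be added when transitive predicates are not used as guards [Amarilli et al., 2018]. Baget, Bienvenu, Mugnier and Rocher [2015] combined it with linear rules. Their algorithm rewrites the query into Datalog, and terminates with a complete result if the query is atomic or the rules satisfy a safety condition. They expected that a finer termination argument would remove this condition, and they asked about sticky and domain-restricted rules. A recent preprint of Feier, Gogacz and Murlak [2026] gives an Ackermann lower bound in the absence of safety.

In this paper, we determine exactly which chain rules can be added to linear rules. Transitivity may be declared for any number of predicates, so we likewise treat a finite set $\mathcal G$ of inverse-free chain rules as a schema that may be instantiated any number of times. We make three contributions.

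First, we prove that CQ entailment is decidable if and only if $\mathcal G$ is hereditary, a condition that can be tested in polynomial time (Theorem 1). Transitivity is hereditary, so safety is not needed for decidability. The usual axioms for overlap are also hereditary, and cannot be expressed by linear rules and transitivity. On the other hand, every other single rule that composes two or more relations leads to undecidability, even $p\circ p\circ p\subseteq p$ (Corollary 1).

Second, we show that for hereditary schemas Datalog rewritings always exist and data complexity is in NL (Theorem 3). Yet already for transitivity, the rewritings cannot be computed and finite entailment is undecidable (Theorem 4). Hence no terminating variant of the rewriting algorithm of Baget et al. can handle all inputs.

Third, we show that transitivity is incompatible with sticky and with domain-restricted rules (Theorem 5).

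The more technical proofs are in the appendix.

## 2 Preliminaries

An *instance* is a finite nonempty set of atoms whose arguments, called *elements*, are constants or nulls. A *fact base* is an instance without nulls. CQs are Boolean and are viewed as sets of atoms. In a *rule* $B\to H$, the variables that occur only in $H$ are existentially quantified.

Applying a rule along a homomorphism from $B$ to an instance $I$ adds the image of $H$, with fresh nulls for the existential variables. The result is an *extension* of $I$. An instance is *derived* from $I$ if it is reached by finitely many extensions. It is standard that $\mathcal F,\mathcal R\models Q$ iff $Q$ maps to an instance derived from $\mathcal F$ with $\mathcal R$. One may assume that no rule is applied twice along the same homomorphism.

A rule is *linear* if it has one body atom and no constants. Variables may be repeated and heads may have several atoms. A head can be split into single atoms using an auxiliary predicate that holds all its variables, so our results on linear rules also hold for atomic heads.

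We view binary atoms as labelled directed edges. For a nonempty word $w=p_1\cdots p_k$ of binary predicates, $w(x_0,x_k)$ stands for $p_1(x_0,x_1)\wedge\dots\wedge p_k(x_{k-1},x_k)$, with fresh intermediate variables. We write $w\to w'$ for the rule $w(x,y)\to w'(x,y)$. A *chain rule* has the form $w\to p$, and is *proper* if $|w|\ge2$. Rules of the form $p\to w$ are linear.

Given a set $\mathcal R$ of rules of these two forms, write $w\rightsquigarrow w'$ if $w'$ is obtained from $w$ by replacing an occurrence of the head of a rule by its body. The following connection with word rewriting is well known (see, e.g., [Grahne and Thomo, 2003]).

**Lemma 1.** *Let $\mathcal F$ be a path from $c$ to $d$ with distinct constants and label $w_0$. Then $\mathcal F,\mathcal R\models w(c,d)$ iff $w\rightsquigarrow^*w_0$.*

*Proof:* If $w\rightsquigarrow w'$, one rule application turns a walk labelled $w'$ into a walk labelled $w$. Conversely, a rule application adds a path whose inner elements are fresh. A walk from $c$ to $d$ that enters this path traverses all of it, and each traversal can be replaced by the walk that matched the body. We conclude by induction on the derivation. □

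A *subword* is obtained by deleting letters, and a *factor* is a contiguous subword. We write $\bar w\sqsubseteq\bar w'$ for the componentwise subword order on tuples of words. By Higman's lemma [1952], every infinite sequence of $k$-tuples over a finite alphabet has indices $i<j$ with $\bar w_i\sqsubseteq\bar w_j$. It follows that every downward closed set of $k$-tuples is a finite union of products of regular languages.

## 3 Combining Linear Rules and Chain Rules

A *schema* $\mathcal G$ is a finite set of chain rules. A *copy* of $\mathcal G$ is obtained by renaming its predicates. The class *linear+$\mathcal G$* consists of all finite unions of linear rules and copies of $\mathcal G$. The linear rules may freely use the predicates of the copies.

Let $L_p=\{w\mid p\rightsquigarrow^*w\}$, where $\rightsquigarrow$ is given by $\mathcal G$. By Lemma 1, $w\in L_p$ iff $\mathcal G$ entails $w\to p$. We call $\mathcal G$ *hereditary* if every $L_p$ is closed under nonempty subwords.

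**Proposition 1.** *$\mathcal G$ is hereditary iff, for each proper rule $w\to p$ of $\mathcal G$, deleting any one letter of $w$ gives a word of $L_p$. This can be tested in polynomial time.*

*Proof:* Assume the condition. We show by induction on derivations that deleting a letter from $w\in L_p$ with $|w|\ge2$ gives a word of $L_p$. Write $w=w_1\cdots w_k$, where $p_1\cdots p_k\to p$ is the first rule used and $w_i\in L_{p_i}$. Suppose the letter lies in $w_i$. If $|w_i|\ge2$, use the induction hypothesis. Otherwise $k\ge2$, and the condition applies. The converse is immediate. The test consists of membership tests for context-free grammars. □

**Theorem 1.** *For every schema $\mathcal G$, CQ entailment under linear+$\mathcal G$ rule sets is decidable if and only if $\mathcal G$ is hereditary.*

The two directions are proved in Sections 4 and 5.

**Corollary 1.** *If $\mathcal G$ consists of one proper chain rule, then CQ entailment under linear+$\mathcal G$ is decidable iff this rule is transitivity.*

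*Proof:* Let the rule be $w\to p$. Every word of $L_p$ other than $p$ has length at least $|w|$. Heredity therefore forces $w=p^k$, and then $k=2$. Conversely, transitivity gives $L_p=p^+$. □

**Example 1.** Read $p$ as part-of, $h$ as has-part, $\ell$ as located-in and $o$ as overlaps. The schema $\{\ell p\to\ell\}$ is not hereditary, but it becomes hereditary when $p\to\ell$ is added.

The schema $\{hp\to o,\ h\to o,\ p\to o\}$ is hereditary. It cannot be simulated by linear and transitivity rules, even with auxiliary predicates. Such a simulation must derive $o(a,c)$ from $h(a,b),p(b,c)$. Since no fact contains both $a$ and $c$, this atom descends by linear rules from $t(a,c)$ or $t(c,a)$ for some transitive $t$. The simulation then wrongly derives $o$ between the ends of a path labelled $hphp$.

## 4 Non-Hereditary Schemas

### 4.1 Framework

**Auxiliary axioms.** We call a predicate $t$ *idempotent* if the rules $tt\to t$ and $t\to tt$ are present. Any schema with a proper rule can simulate this. Take a fresh copy, add $t\to p$ and $p\to t$ for all its predicates $p$, and add $t\to tt$. These rules entail $t^k\to t$ for some $k\ge2$, hence $tt\to t$. Conversely, a model in which $t$ is idempotent satisfies them once all predicates of the copy are interpreted as $t$.

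Linear rules can define inverse predicates, so we can also simulate *mirror copies*, in which all rule bodies are reversed. Both simulations preserve the domains of models, and we use them freely.

**Two-tape automata.** An automaton has an initial state $q_0$, a final state $q_f$, and transitions $\mu=(q,a_\mu,b_\mu,q')$ with $a_\mu,b_\mu\in\Sigma\cup\{\varepsilon\}$. Let $X_q$ be the set of pairs of words spelled by runs from $q_0$ to $q$. We require that:

- every transition has $q\ne q'$ and is determined by $(q,q')$;
- no word in a pair of $X_{q_f}$ has two equal adjacent letters.

The automaton is *solvable* if $X_{q_f}$ contains a pair $(w,w)$. Solvability is undecidable, by reduction from Post's correspondence problem. Insert a new symbol after every letter. Then spell each tile along two fresh paths of length at least two, one from $q_0$ to $q_f$ and one from $q_f$ to itself.

**The two cases.** Fix a non-hereditary $\mathcal G$, which necessarily has a proper rule. Among the predicates $p$ such that $L_p$ is not closed under nonempty subwords, choose one for which the fewest distinct letters occur in $L_p$. Put $L=L_p$. We reduce solvability to entailment in one of two ways, according to whether $L$ is closed under nonempty factors.

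### 4.2 Languages Not Closed under Factors

After exchanging $\mathcal G$ with its mirror if necessary, there are a letter $r$ and a nonempty word $v$ with $rv\in L$ and $v\notin L$. Removing the suffix $v$ from a word of $L$ thus always leaves something behind. We use this remainder to record a transition.

For each transition $\mu$, take a fresh copy with alphabet $\Delta_\mu$ and a fresh mirror copy with alphabet $\Delta'_\mu$. Write $p_\mu,r_\mu,v_\mu$ and $p'_\mu,r'_\mu,v'_\mu$ for the counterparts of $p,r,v$, where $v'_\mu$ is reversed. Take idempotent predicates $A_q,B_q$ for each state, and one more predicate $f$. For each transition $\mu$ from $q$ to $q'$, add the linear rules

$$
\begin{aligned}
&(1)\ \ p_\mu\to A_qB_q, &&(2)\ \ A_{q'}\to v_\mu B_q,\\
&(3)\ \ p'_\mu\to A_{q'}B_q, &&(4)\ \ B_{q'}\to A_{q'}v'_\mu .
\end{aligned}
$$

Add also (5) $f\to A_{q_f}B_{q_f}$ and, for all transitions $\mu,\nu$, the rules

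$$
(6)\quad
\begin{cases}
f\to r_\mu f&\text{if }a_\mu=\varepsilon,\\
f\to fr'_\nu&\text{if }b_\nu=\varepsilon,\\
f\to r_\mu fr'_\nu&\text{if }a_\mu=b_\nu\ne\varepsilon.
\end{cases}
$$

**Proposition 2.** *With these rules, the fact $f(c,d)$ entails $(A_{q_0}B_{q_0})(c,d)$ iff the automaton is solvable.*

### 4.3 Languages Closed under Factors

Now there are a letter $r$ and nonempty words $u,v$ with $urv\in L$ and $uv\notin L$. No word of $L$ has the factor $uv$. A path labelled $uv$ thus acts as a switch, which is turned on by an $r$-loop between $u$ and $v$. We also need a way to detect cycles that use only one switch.

**Lemma 2.** *$L$ contains a word $\omega=\omega_0\omega_1\cdots\omega_{k+1}$, where the $\omega_i$ are letters and $k\ge1$, such that (i) $\omega_{k+1}\omega_0\notin L$, or (ii) no word of $L$ has two disjoint occurrences of $\omega$.*

We use a fresh copy of $\mathcal G$ indexed by $0$, and another for each transition $\mu$. We write $D$ for $p_0$. The predicates $t_q$, $A_\mu$ and $C_\mu$ are idempotent.

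There is a constant $c_q$ for each state. For every $w\in\Sigma^*$ and every state $q$, we generate distinct elements $\ell_{w,q}$ and $\rho_{w,q}$, with the atoms

$$t_q(\ell_{w,q},c_q),\qquad t_q(c_q,\rho_{w,q}),\qquad \mathit{eq}(\ell_{w,q_f},\rho_{w,q_f}),$$

and, for each $\mu=(q,a,b,q')$,

$$(7)\qquad A_\mu(\ell_{wa,q'},\ell_{w,q}),\qquad C_\mu(\rho_{w,q},\rho_{wb,q'}).$$

Linear rules suffice for this. One atom holds the constants $c_q$ and all elements for $w$. It is a fact for $w=\varepsilon$, and one rule per letter $a$ creates the atom for $wa$. Each displayed atom involves only one such atom, or one such atom and its child.

For each state $q$, a linear rule with body $t_q(e,f)$ creates a *cell* of state $q$ with *centre* $z$. Its head consists of:

- $\mathit{cell}_q(e,f,z)$ and the path $u_0(z^-,z)\wedge v_0(z,z^+)$;
- $A_\mu(e,z^-)$ and $C_\mu(z^+,f)$ for each $\mu$ leaving $q$;
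- $A_\mu(z,e)$ and $C_\mu(f,z)$ for each $\mu$ entering $q$.

The cell has *address* $(w,w')$ if $e=\ell_{w,q}$ and $f=\rho_{w',q}$. Other cells have no address. The fact base contains a cell of state $q_0$ and address $(\varepsilon,\varepsilon)$, together with $\mathit{on}(z)$ for its centre. Finally, for every $\mu$, we add

$$
\begin{aligned}
&(8)\quad \mathit{on}(x)\to r_0(x,x),\\
&(9)\quad D\to A_\mu M_{\mu,1}\cdots M_{\mu,k}C_\mu,\\
&(10)\ \ A_\mu\to(\omega_0)_\mu,\quad M_{\mu,i}\to(\omega_i)_\mu\ \ (1\le i\le k),\quad C_\mu\to(\omega_{k+1})_\mu,\\
&(11)\ \ p_\mu(x,x)\to\mathit{on}(x).
\end{aligned}
$$

**Proposition 3.** *This knowledge base entails $\exists e,f,z\,(\mathit{cell}_{q_f}(e,f,z)\wedge\mathit{on}(z)\wedge\mathit{eq}(e,f))$ iff the automaton is solvable.*

Propositions 2 and 3 prove the undecidability part of Theorem 1.

## 5 Hereditary Schemas

### 5.1 Framework

Let $\mathcal R$ consist of linear rules and a hereditary set of chain rules. By Proposition 1, this covers any union of copies of a hereditary schema. We normalize the input without affecting entailment:

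- Nullary predicates receive a dummy argument, and heads are made atomic.
- For each chain rule $w\to p$, we add $w'\to p$ for all nonempty subwords $w'$ of $w$.
- Each constant $c$ of $Q$ is replaced by a variable $x_c$. We add $\mathit{is}_c(x_c)$ to $Q$ and $\mathit{is}_c(c)$ to $\mathcal F$, where $\mathit{is}_c$ is fresh.

All queries below are constant-free and use only predicates of $\mathcal R$ and $Q$.

Let $h$ map variables to elements of an instance $I$. An atom $\alpha$ is *realized* if $h(\alpha)\in I$, and *collapsed* if $h$ is constant on its variables. A *weak query* is a finite multiset of atoms, some of which are declared *strict*. A *match* realizes all strict atoms, and realizes or collapses each of the others.

The *incidence graph* of a query has one edge between each atom and each variable occurring in it. The *rank* of the query is the dimension of the cycle space of this graph, that is, edges minus nodes plus components.

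A *link* is an atom containing two distinguished variables $\#1,\#2$, taken up to renaming of its other variables, as in the pattern definitions of Baget et al. [2015]. There are finitely many links. For a link $\lambda$, write $c\to_\lambda d$ if $c=d$ or some homomorphism from $\lambda$ to $I$ sends $\#1,\#2$ to $c,d$. For a word $w$ of links, $\to_w$ is the corresponding composition, with $\to_\varepsilon$ the identity.

An *$N$-pattern* is a weak query with at most $N$ atoms, together with at most $N$ constraints $x\to_w y$ that its matches must satisfy. We write it as $S[\bar w]$, where $\bar w$ lists the words and the *skeleton* $S$ is everything else. Up to renaming, there are finitely many skeletons. Since each $\to_\lambda$ is reflexive,

$$(*)\qquad\text{if }\bar w\sqsubseteq\bar w',\text{ then every match of }S[\bar w]\text{ is a match of }S[\bar w'].$$

**Lemma 3.** *For every weak query with at most $n$ strict atoms and rank at most $k$, there is a $(3k+4n)$-pattern that has a match in exactly the same instances.*

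### 5.2 Overview of the Algorithm

Let $Q$ have $n$ atoms and rank $b$, and put $N=3(b+n)+4n$. An instance $I$ is *stable* if every $N$-pattern that has a match in an extension of $I$ has a match in $I$.

**Step 1** Set $I:=\mathcal F$.

**Step 2** While $I$ is not stable, replace it by an extension that witnesses this.

**Step 3** Accept iff $Q$ maps to $I$.

### 5.3 Termination and Correctness

**Lemma 4.** *Stability is decidable, and Step 2 terminates.*

*Proof:* Suppose $S[\bar w]$ has a match in an extension $I'$ but none in $I$. In the sequences of elements that witness the constraints, cut out the parts between repeated elements. This gives $\bar w^\circ\sqsubseteq\bar w$ such that $S[\bar w^\circ]$ has a match in $I'$ and each word is shorter than the number of elements of $I'$. By $(*)$, $S[\bar w^\circ]$ has no match in $I$. So finitely many extensions and patterns need to be examined.

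Suppose Step 2 produces an infinite sequence $I_0\subseteq I_1\subseteq\cdots$. Choose a pattern $P_i$ with a match in $I_{i+1}$ and none in $I_i$. By Higman's lemma, there are $i<j$ with $P_i=S[\bar w]$, $P_j=S[\bar w']$ and $\bar w\sqsubseteq\bar w'$. By $(*)$, $P_j$ has a match in $I_{i+1}\subseteq I_j$, a contradiction. □

For correctness, we rewrite $Q$ backwards along a derivation. The rewritings may grow without bound, but we can control their rank.

A *coloured query* is a finite multiset of atoms, each carrying a subset of $\{1,\dots,n\}$. A match must realize or collapse every atom, and realize at least one atom of each colour. We give the $i$th atom of $Q$ the single colour $i$, so the matches of $Q$ are its homomorphisms. We say that $W'$ *rewrites* $W$ if, whenever $W'$ has a match in an instance $K$, the query $W$ has a match in $K$ or in an extension of $K$.

**Lemma 5.** *Suppose $Q$ maps to an instance derived from $I$. Then there are coloured queries $Q=W_0,W_1,\dots,W_t$, all of rank at most $b+n$, such that each $W_{j+1}$ rewrites $W_j$ and $W_t$ has a match in $I$.*

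**Theorem 2.** *The algorithm decides CQ entailment under linear rules together with any hereditary set of chain rules.*

*Proof:* Let $I$ be the stable instance computed. It is derived from $\mathcal F$, so acceptance is sound. Conversely, if $\mathcal F,\mathcal R\models Q$, then $Q$ maps to an instance derived from $I$. Take the sequence given by Lemma 5.

Suppose $W_{j+1}$ has a match in $I$. Then $W_j$ has a match in $I$ or in an extension of $I$. For each colour, declare strict one atom of that colour realized by this match. By Lemma 3, the resulting weak query is equivalent to an $N$-pattern. By stability it has a match in $I$, which is a match of $W_j$. By descending induction, $Q$ maps to $I$. □

This completes the proof of Theorem 1.

## 6 Complexity and Rewritability

A *Datalog rewriting* of $(\mathcal R,Q)$ is a Datalog query that holds in a fact base $\mathcal F$ over the predicates of $\mathcal R$ and $Q$ exactly when $\mathcal F,\mathcal R\models Q$.

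**Theorem 3.** *Let $\mathcal G$ be hereditary. For every fixed linear+$\mathcal G$ rule set $\mathcal R$ and CQ $Q$, entailment is in NL and $(\mathcal R,Q)$ has a Datalog rewriting. If $\mathcal G$ has a proper rule, entailment is NL-hard for some such pair.*

*Proof:* Call an $N$-pattern *sound* if $\mathcal F,\mathcal R\models Q$ for every $\mathcal F$ in which it has a match. If $\mathcal F,\mathcal R\models Q$, apply Lemma 5 with $I=\mathcal F$, and turn $W_t$ into an $N$-pattern as in the previous proof. This pattern is sound and has a match in $\mathcal F$. So entailment holds iff some sound pattern has a match.

Fix a skeleton $S$. By $(*)$, the tuples $\bar w$ for which $S[\bar w]$ is sound form a downward closed set, hence a finite union of products of regular languages. Entailment is therefore expressed by a fixed finite union of conjunctive regular path queries over the relations $\to_\lambda$. Such a query can be evaluated in NL and expressed in Datalog. For hardness, an idempotent predicate expresses reachability. □

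This proof does not construct the rewriting, and we now show that it cannot be constructed. Feier et al. [2026] observed that backward rewriting with transitivity simulates lossy counter machines. We use a similar simulation for words, together with the space-budget technique for lossy machines [Mayr, 2003]. The distinction between existence and computability of Datalog rewritings was studied by Carral et al. [2024], in a setting where entailment itself is undecidable.

A *lossy system* has a finite alphabet $\Gamma$, a start letter $\iota$, and finitely many word rewriting rules $\alpha\Rightarrow\beta$ with $\alpha\ne\varepsilon$. In addition, any letter may be deleted at any time. Let $\mathit{Reach}$ be the set of words reachable from $\iota$. Using fresh letters for suffixes and for padding, we may assume $|\beta|=2$. This does not change which words over the original alphabet are reachable. For a new letter $s$, put $\langle a_1\cdots a_k\rangle=sa_1s\cdots a_ks$.

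**Lemma 6.** *From a lossy system one can compute a set of linear rules $p\to w$ and idempotence axioms such that:*

*(a) $\langle\iota\rangle\rightsquigarrow^*\langle\beta\rangle$ for every $\beta\in\mathit{Reach}$;*

*(b) there is a regular language $K$ of nonempty words that contains $\langle\iota\rangle$ and is closed under $\rightsquigarrow$, such that erasing $s$ from any word of $K\cap(\Gamma\cup\{s\})^*$ gives a word of $\mathit{Reach}$.*

**Lemma 7.** *Let a deterministic Turing machine $M$ visit $n_M\in\mathbb N\cup\{\infty\}$ cells when started on a blank one-way infinite tape. From $M$ one can compute a lossy system with a letter $e$ such that $e^m\in\mathit{Reach}$ iff $2^m\le n_M$.*

**Theorem 4.** *Let $\mathcal G$ have a proper rule; for instance, let $\mathcal G$ be transitivity.*

*(i) No algorithm computes a Datalog rewriting for every linear+$\mathcal G$ rule set and CQ.*

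*(ii) CQ entailment over finite models is undecidable for linear+$\mathcal G$.*

*Proof:* Let $\mathcal R_M$ be the rule set obtained from $M$ by Lemmas 7 and 6.

(i) Let $Q=\langle\iota\rangle(c,d)$, and let $\mathcal F_m$ be a path from $c$ to $d$ labelled $\langle e^m\rangle$. By Lemmas 1, 6 and 7, $\mathcal F_m,\mathcal R_M\models Q$ iff $2^m\le n_M$.

Suppose the algorithm exists. By Kleene's recursion theorem, there is a machine $M$ that behaves as follows. It computes the rewriting $\Pi$ of $(\mathcal R_M,Q)$. For $m=1,2,\dots$, it evaluates $\Pi$ on $\mathcal F_m$ and then checks, on a separate track of the visited cells, whether it has visited fewer than $2^m$ cells. This eventually holds, since the evaluation takes space polynomial in $m$. At that point, $M$ halts if $\Pi$ accepted $\mathcal F_m$, and otherwise moves right forever. In the first case $n_M<2^m$, and in the second $n_M=\infty$. In both cases $\Pi$ is wrong on $\mathcal F_m$.

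(ii) Let $\sigma=ses$. Add the rule $a(x)\to\sigma(x,y)\wedge a(y)$ for a fresh unary predicate $a$. Take the fact $a(c)$ and the query $\exists x\,(a(x)\wedge\langle\iota\rangle(x,x))$. We show that the query holds in all finite models iff $n_M=\infty$, which is undecidable.

Every finite model has a closed walk labelled $\sigma^m$, for some $m\ge1$, at an element satisfying $a$. If $n_M=\infty$, then $\langle\iota\rangle\rightsquigarrow^*\sigma^m$, so the query holds.

Otherwise choose $m$ with $2^m>n_M$. Write $w^{-1}K=\{y\mid wy\in K\}$, and let $\mathcal L$ be the finite set of all unions of such quotients. Our model has as elements the functions $g:\mathbb Z_m\to\mathcal L$. It has an edge $p(g,g')$ iff $p^{-1}g\subseteq g'$ pointwise. Thus a walk with nonempty label $w$ leads from $g$ to $g'$ iff $w^{-1}g\subseteq g'$. For each rule $w\to w'$ of $\mathcal R_M$, closure of $K$ gives $w'^{-1}g\subseteq w^{-1}g$, so the rule is satisfied.

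Let $a$ hold exactly for the functions

$$g_i(j)=\bigcup\{(\sigma^k)^{-1}K\mid k\ge0,\ j+k\equiv i\bmod m\}\qquad(i\in\mathbb Z_m),$$

and interpret $c$ as $g_0$. The added rule holds because $\sigma^{-1}g_i\subseteq g_{i+1}$. If the query held at $g_i$, then $\varepsilon\in\langle\iota\rangle^{-1}K\subseteq g_i(i)$. So $\sigma^k\in K$ for some multiple $k$ of $m$, and $k>0$ since $\varepsilon\notin K$. Then $e^k\in\mathit{Reach}$, contradicting $2^k>n_M$. □

## 7 Other Rule Classes and Transitivity

A rule is *domain-restricted* if each head atom contains all or none of the body variables [Baget et al., 2011]. Stickiness is defined by a marking procedure [Calì et al., 2012b]. First mark, in each rule, the body variables missing from some head atom. Then repeatedly mark any body variable that occurs in the head at a position where some rule body has a marked variable. The rule set is *sticky* if no marked variable occurs twice in a body.

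**Theorem 5.** *Atomic CQ entailment is undecidable when transitivity rules are added to rule sets that are both sticky and domain-restricted.*

*Proof:* We reduce from solvability. Take unary predicates $s_0,\dots,s_3$, called sorts. Take the facts $s_0(c)$, $i_j(c,c_j)$, $s_j(c_j)$ and $R_{q_0}(c_1,c_2)$, and the rules

$$s_0(x)\to i_j(x,y)\wedge s_j(y),\quad s_0(x)\to e_a(x,y)\wedge s_3(y),\quad s_3(x)\to e(x,y)\wedge s_0(y),$$

for $j\in\{1,2\}$ and $a\in\Sigma$. Each element has exactly one sort. Elements of sort $0$ represent words, and elements of sorts $1$ and $2$ are duplicates of them.

An inverse $P^-$ is defined by $P(x,y)\to P^-(y,x)$. Suppose $P$ leads from sort $i$ to sort $j$ and $P'$ from sort $j$ to sort $k$, with $i,j,k$ distinct. Their composition $P''$ is computed exactly by a fresh transitive $t$ and the rules

$$P\to t,\qquad P'\to t,\qquad t(x,y)\wedge s_i(x)\wedge s_k(y)\to P''(x,y).$$

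For each transition $(q,a,b,q')$, we include the composition $(i_1^-e^-e_a^-i_1)\,R_q\,(i_2^-e_b\,e\,i_2)$ in $R_{q'}$, omitting a bracket if its letter is $\varepsilon$. Composing outwards from $R_q$, one side after the other, always involves three distinct sorts. So $R_q$ represents $X_q$. Define $\mathit{eq}$ as $i_1^-i_2$ and add $R_{q_f}(x,y)\wedge\mathit{eq}(x,y)\to\mathit{goal}(x,y)$. Then $\exists x,y\,\mathit{goal}(x,y)$ is entailed iff the automaton is solvable.

Leaving transitivity aside, all rules are domain-restricted. Only the body variables of the existential rules are marked initially. Marks do not propagate, because sort atoms in heads contain only existential variables. Hence the rules are sticky. □

## 8 Conclusion

We have shown that heredity is the exact condition under which a schema of inverse-free chain rules can be added to linear rules. It admits transitivity and overlap, and excludes every single proper chain rule other than transitivity. In the decidable cases, data complexity stays in NL, but with proper chain rules no general decision procedure can work by first computing a Datalog rewriting.

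Our classification does not cover schemas that use a relation together with its inverse, such as Euclideanness. We also leave open whether the repeated variable in rule (11) is needed, and we have not determined the combined complexity of the decidable cases.

## Appendix

### Proof of Proposition 2

By Lemma 1, entailment means $A_{q_0}B_{q_0}\rightsquigarrow^*f$.

($\Leftarrow$) For a transition $\mu$ from $q$ to $q'$, idempotence and rules (1)–(4) give

$$A_qB_q\rightsquigarrow^*p_\mu B_q^2\rightsquigarrow^*r_\mu v_\mu B_q^2\rightsquigarrow r_\mu A_{q'}B_q\rightsquigarrow^*r_\mu A_{q'}^2v'_\mu r'_\mu\rightsquigarrow r_\mu A_{q'}B_{q'}r'_\mu .$$

Follow a run to $q_f$ that spells $(w,w)$, apply (5), and remove all remaining letters around $f$ with (6).

($\Rightarrow$) Call the letters $A_q$ and those of the $\Delta_\mu$ *left*. Call the letters $B_q$ and those of the $\Delta'_\mu$ *right*. A *block* is a maximal factor over one of the alphabets $\{A_q\}$, $\{B_q\}$, $\Delta_\mu$, $\Delta'_\mu$. A step is *internal* if it uses idempotence or a rule of a copy. Internal steps act inside one block and leave it nonempty.

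Until (5) is used, the word consists of left letters followed by right letters, and (1)–(5) can apply only at the *junction* of the two parts. If the blocks at the junction fit none of these rules, or one part is empty, the word is *stuck* and never reaches $f$. After (5), only (6) and internal steps apply.

We claim that, before (5), the non-internal steps are rules (1)–(4), in this order, for the successive transitions of a run $\mu_1,\dots,\mu_n$ through states $q_0,\dots,q_n$. Moreover, after these steps the word lies in

$$A_{q_0}^*\Delta_{\mu_1}^+A_{q_1}^*\cdots\Delta_{\mu_n}^+A_{q_n}^+\;B_{q_n}^+(\Delta'_{\mu_n})^+\cdots B_{q_1}^*(\Delta'_{\mu_1})^+B_{q_0}^* .$$

For $n=0$ this reads $A_{q_0}^+B_{q_0}^+$. Assume the claim for $n$, and put $q=q_n$. The next non-internal step is either (5), with $q=q_f$, or (1) for some $\mu$ from $q$ to $q'\ne q$. Consider the second case. Since $\mu\ne\mu_n$, the letter $p_\mu$ forms a new block.

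- After (1), some $B_q$ must remain at the junction, or the word is stuck. The next non-internal step is (2) for $\mu$. At that time the new block is a copy of a word of $L$, and $v_\mu$ is a suffix of it. Since $v\notin L$, a nonempty block remains.
- After (2), some $B_q$ must again remain. Otherwise the right part is empty, or $A_{q'}$ faces a $\Delta'_{\mu_n}$-block, whereas (4) for $\mu_n$ needs $A_q$. So the next non-internal step is (3) for $\mu$, the only transition from $q$ to $q'$.
- After (3), some $A_{q'}$ must remain, and the next non-internal step is (4) for $\mu$. As above, it leaves a nonempty $\Delta'_\mu$-block.
- After (4), some $A_{q'}$ must remain. Otherwise a $\Delta_\mu$-block faces $B_{q'}$, whereas (2) for $\mu$ needs $B_q$.

This proves the claim. When (5) is used, the run therefore spells a pair $(w,w')\in X_{q_f}$.

Define the *value* of the left part by erasing the letters $A_q$, replacing each letter of $\Delta_\mu$ by $a_\mu$, and merging equal adjacent letters. Define the value of the right part in the same way, using $b_\mu$ and reading from right to left. Just after (5), the values are $w$ and $w'$. Internal steps preserve both values. If the values are equal after a step (6), they were equal before it. They are both empty at the end, so $w=w'$. □

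### Proof of Lemma 2

Suppose some word of $L$ contains $p$ twice. Then $pyp\in L$ for some word $y$. If $pp$ were in $L$, then $L$ would be closed under concatenation and would contain $uv$. So $pp\notin L$, $y$ is nonempty, and (i) holds for $\omega=pyp$.

Now assume that no word of $L$ contains $p$ twice. If a word of $L$ of length at least two contains $p$, substitute this word for its own occurrence of $p$. The result has length at least three and satisfies (ii).

In the remaining case, every word of $L$ of length at least two has the form $w_1\cdots w_j$ with $w_i\in L_{p_i}$, where $p_1\cdots p_j\in L$ is the body of a proper rule. Here $L_{p_i}\subseteq L$, by closure under factors, and $p$ does not occur in $L_{p_i}$. By the choice of $p$, each $L_{p_i}$ is closed under nonempty subwords. So $urv$ is not a factor of any $w_i$, and the word has fewer than $j$ disjoint occurrences of $urv$. Choose $\omega\in L$ with the largest number of such occurrences. It satisfies (ii). □

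### Proof of Proposition 3

($\Leftarrow$) We show by induction on runs that, for each $(w,w')\in X_q$, some cell of state $q$ and address $(w,w')$ has its centre switched on. The fact base gives the initial case. Given such a cell, rule (8) and $urv\in L$ yield $D(z^-,z^+)$.

Let $\mu=(q,a,b,q')$. Transitivity of $t_{q'}$ yields a cell of state $q'$ and address $(wa,w'b)$. Its centre $z'$ lies on the closed walk

$$z',\ \ell_{wa,q'},\ \ell_{w,q},\ z^-,\ z^+,\ \rho_{w',q},\ \rho_{w'b,q'},\ z',$$

labelled $A_\mu^3DC_\mu^3$. Rule (9), transitivity and (10) give a closed walk at $z'$ labelled by the $\mu$-copy of $\omega$. Hence $p_\mu(z',z')$ holds, and (11) switches $z'$ on.

($\Rightarrow$) Call a cell of state $q$ *false* if it has an address outside $X_q$. Its *inner* elements are those strictly between $z^-$ and $z^+$ on its path. It suffices to show that no inner element of a false cell is ever switched on.

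Every $D$-atom comes from a walk with label in the $0$-copy of $L$, made of edges of cell paths and loops produced by (8). So every derived instance has the following properties:

- (D1) $D(d,d)$ implies $\mathit{on}(d)$.
- (D2) If $D(d,d')$ and $d\ne d'$, then $d$ precedes $d'$ on the path of one cell.
- (D3) If $D(z^-,z^+)$ holds in a cell, then one of its inner elements is on, since otherwise the label has the factor $uv$.

Suppose that $d$ is the first inner element of a false cell to be switched on, by (11) for $\mu=(q,a,b,q')$. We work in the instance just before this step, and drop the index $\mu$. There is a nonempty closed walk at $d$ over $\{A,M_1,\dots,M_k,C\}$ whose label is translated by (10) into a copy of a word of $L$.

*Simplifying the walk.* Put $\Omega=AM_1\cdots M_kC$, and now allow $D$ in labels. In case (i) of Lemma 2, call a label *blocked* if it has a factor in $\{C,D\}\{A,D\}$. In case (ii), call it blocked if it has two disjoint factors from $\{D,\Omega\}$. In both cases:

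- the label of our walk is not blocked;
- every word over $\{A,C,D\}$ with two $D$s is blocked;
- a blocked word stays blocked under $A\leftrightarrow AA$, $C\leftrightarrow CC$, replacement of $D$ by $\Omega$, and insertion of $D$.

The *core* consists of the elements $\ell_{w,s}$ and $\rho_{w,s}$, the elements of $t_s$-atoms (for all states $s$), and the elements of cell paths. An $A$- or $C$-edge is *basic* if it belongs to (7) or to a cell. An edge is *primitive* if it is basic or is a $D$-edge within the core. Primitive edges have both ends in the core.

While the walk has non-primitive edges, take one that was created last.

- If it was created by transitivity, replace it by its two premises.
- If it is a $D$-edge, it is a loop outside the core, by (D2). Delete it.
- Otherwise it lies on a path created by $A\to AA$, $C\to CC$ or (9). Any other edge at an inner element of this path is non-primitive and was created later. So the walk traverses the whole path, and we replace this traversal by the premise.

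Edges are only replaced by older ones, so the process terminates. The walk stays nonempty, since $d$ is in the core. Each change undoes one of the operations listed above, so the label stays unblocked. We obtain a closed walk of primitive edges at $d$ with at most one $D$.

*Following the walk.* By (D1), there is no $D$-loop at $d$. So $d$ is incident to a basic edge, which means that $d$ is the centre of its cell and that this cell has state $q'$. Let its address be $(w,w')$. As $q\ne q'$, no other element of its path is incident to a basic edge. Hence the first and last edges of the walk are both basic.

An element $\ell_{y,s}$ is never the target of a $t_s$-edge, and $\rho_{y,s}$ is never the source of one. By (D2), $D$-edges at these elements are loops. So the walk must go from $d$ to $\ell_{w,q'}$, then to $\ell_{w_0,q}$ with $w=w_0a$, and then to the element $z_1^-$ of a cell with $e=\ell_{w_0,q}$. No basic edge leaves $z_1^-$, so the unique $D$-edge starts there.

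Following the walk backwards in the same way, the $D$-edge ends at the element $z_2^+$ of a cell with $f=\rho_{w_0',q}$, where $w'=w_0'b$. By (D2), the two cells coincide. This cell has state $q$ and address $(w_0,w_0')$. By (D3) and the choice of $d$, it is not false. So $(w_0,w'_0)\in X_q$ and $(w,w')\in X_{q'}$, a contradiction. □

### Proof of Lemma 3

A non-strict atom that shares at most one variable with the other atoms can always be collapsed. So can a whole component without strict atoms. Delete such atoms and components as long as possible. This does not increase the rank or affect the existence of a match.

Take the incidence graph of what remains, omitting variables that occur in only one atom. Every node other than a strict atom has degree at least two, and $\sum_x(\deg x-2)\le2k$. Hence

$$\sum_{\deg x\ge3}(\deg x-2)\le2k+2n.$$

Call a node *essential* if it is a strict atom or has degree at least three. There are at most $2k+3n$ essential nodes. Their total degree is at most $3(2k+2n)+2n$. Every component contains one, so the edges form at most $3k+4n$ paths between essential nodes (possibly equal), with no essential inner node.

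The inner atoms of such a path, if there are any, form a word $w$ of links leading from a variable $x$ to a variable $y$. Their other variables occur nowhere else. A map defined on $x$ and $y$ extends to a match of these atoms iff it satisfies $x\to_w y$. Keep the essential atoms, and replace each such sequence by its constraint. □

### Proof of Lemma 5

*The invariant.* We identify sets of variables with vectors over $\mathbb F_2$, on which substitutions act linearly. A *cycle* of $W$ is a family $z=(z_\alpha)_{\alpha\in W}$ in which each $z_\alpha$ is an even-sized subset of $\mathrm{var}(\alpha)$ and $\sum_\alpha z_\alpha=0$. These families form the cycle space $Z(W)$ of the incidence graph. If a multiset $P$ of atoms is connected, every even subset of $\mathrm{var}(P)$ equals $\sum_{\alpha\in P}z_\alpha$ for suitable even sets $z_\alpha\subseteq\mathrm{var}(\alpha)$. These sets are unique if $P$ has rank $0$.

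Call $W$ *narrow* if $Z(W)$ is spanned by cycles $y^1,\dots,y^b,z^1,\dots,z^n$, where $z^i$ vanishes on all atoms that do not carry colour $i$. A narrow query has rank at most $b+n$, and $Q$ is narrow with all $z^i=0$.

Let $J'=J\cup\{\gamma\}$ be an extension of $J$ with $\gamma\notin J$, and let $W$ be narrow with a match $h$ in $J'$. By induction on the derivation, it suffices to rewrite $W$, through narrow queries, into a query with a match in $J$.

*The steps.* Each step splits $W$ into $V\uplus P$ with $P$ connected, and produces $W'=\sigma(V)\uplus P'$. The substitution $\sigma$ is the identity outside $\mathrm{var}(P)$. Neither $\sigma(P)$ nor $P'$ uses a variable of $\mathrm{var}(V)\setminus\mathrm{var}(P)$. Atoms of $V$ keep their colours, and each atom of $P'$ receives all colours occurring in $P$.

**Contraction.** Suppose $h$ collapses an atom $\alpha$, and each colour of $\alpha$ is carried by another realized atom. Take $P=\{\alpha\}$ and $P'=\emptyset$, and let $\sigma$ identify the variables of $\alpha$. Then $h$ induces a match of $W'$. Any match of $W'$ gives a match of $W$ that collapses $\alpha$, so $W'$ rewrites $W$.

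We contract whenever possible. When no contraction applies, every atom is realized, and every collapsed atom is the only atom of some colour. If no atom is then mapped to $\gamma$, we have a match in $J$. Otherwise we take one of the following steps, according to the rule that produced $\gamma$.

**Linear step.** Suppose a linear rule produced $\gamma$ from $\delta\in J$. Among the atoms mapped to $\gamma$, join two if they share a variable mapped to a null that is new in $J'$. Let $P$ be one connected component; it plays the role of a piece in [Baget et al., 2011]. Since new nulls occur only in $\gamma$, no variable of $P$ mapped to a new null occurs in $V$.

Take a fresh variable $x_e$ for each element $e$ of $\gamma$ or $\delta$. Let $\hat\gamma$ and $\hat\delta$ result from replacing each $e$ by $x_e$. Put $\sigma(y)=x_{h(y)}$ on $\mathrm{var}(P)$, and $P'=\{\hat\delta\}$. Then $\sigma$ sends every atom of $P$ to $\hat\gamma$, and sends $\mathrm{var}(P)\cap\mathrm{var}(V)$ into $\mathrm{var}(\hat\delta)$. Setting $x_e\mapsto e$ turns $h$ into a match of $W'$.

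Let $g$ be a match of $W'$ in an instance $K$. If $g$ realizes $\hat\delta$, apply the rule to $g(\hat\delta)$. In this extension, $g$ extends to realize $\hat\gamma$, so $g\circ\sigma$ realizes all of $P$. Otherwise $g$ collapses $\hat\delta$, and every colour is realized in $\sigma(V)$. Sending all $x_e$ to the same element then collapses $P$. In both cases $g\circ\sigma$ is a match of $W$.

**Chain step.** Suppose a proper rule $w\to p$ produced $\gamma$. Let $P=\{p(x,y)\}$ be one atom mapped to $\gamma$. Let $\sigma$ be the identity and $P'=w(x,y)$, with fresh intermediate variables. The premises of $\gamma$ extend $h$ to a match of $W'$.

Let $g$ be a match of $W'$ in $K$. The realized atoms of $P'$ form a walk from $g(x)$ to $g(y)$, labelled by a subword $w'$ of $w$. If $w'$ is nonempty, one application of $w'\to p$ realizes $p(x,y)$. This is where heredity is used. If $w'$ is empty, $p(x,y)$ is collapsed and every colour is realized in $V$. So $W'$ rewrites $W$.

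Linear and chain steps decrease the number of atoms mapped to $\gamma$. Contractions do not increase this number, and they decrease the number of atoms. So the process terminates.

*Preservation of narrowness.* First consider any step other than a chain step on an atom $p(x,x)$. Either the step is a contraction, or $P'$ is connected, has rank $0$, and contains all variables of $\sigma(\mathrm{var}(P)\cap\mathrm{var}(V))$.

For $z\in Z(W)$, the vector $\partial=\sum_{\alpha\in V}z_\alpha$ is an even subset of $\mathrm{var}(P)\cap\mathrm{var}(V)$. So the family $(\sigma z_\alpha)_{\alpha\in V}$ extends uniquely to a cycle $\varphi(z)$ of $W'$. For a contraction, this holds because $\sigma\partial=0$. The map $\varphi$ is linear.

It is also surjective. Given $z'\in Z(W')$, choose for each $\alpha\in V$ an even set $z_\alpha\subseteq\mathrm{var}(\alpha)$ with $\sigma z_\alpha=z'_{\sigma(\alpha)}$, and let $\partial$ be their sum. Since $\sigma\partial\subseteq\mathrm{var}(P')$, we have $\partial\subseteq\mathrm{var}(P)$. As $P$ is connected, the family extends to a cycle $z$ of $W$, and $\varphi(z)=z'$ by uniqueness.

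If colour $i$ does not occur in $P$, then $z^i$ vanishes on $P$, so $\varphi(z^i)$ vanishes on $P'$. If it does occur, all atoms of $P'$ carry it. The images of the generators therefore show that $W'$ is narrow.

Finally, consider a chain step on $p(x,x)$. Then $Z(W')$ is spanned by the cycles of $W$ and one new cycle supported on $P'$. The atom $p(x,x)$ is collapsed and could not be contracted, so it is the only atom of some colour $i$. Hence $z^i=0$, and we can take the new cycle as $z^i$. □

### Proof of Lemma 6

Let $s$ be idempotent. For each rule $a_1\cdots a_k\Rightarrow bd$, take fresh idempotent predicates $T,U,V$ and the rules

$$T\to a_1s\cdots sa_k,\quad U\to sT,\quad V\to Ts,\quad s\to UV,\quad b\to sUs,\quad d\to sVs.$$

Add $s\to sas$ for every $a\in\Gamma$.

(a) The last rules simulate deletions. A rewriting step is simulated, using idempotence, by

$$\langle a_1\cdots a_k\rangle\rightsquigarrow sTs\rightsquigarrow^*sUVs\rightsquigarrow^*sUsVs\rightsquigarrow^*\langle bd\rangle.$$

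(b) Define *segments* and their values as follows, where $T,U,V,b,d$ belong to the same rule.

| segment | $s$ | $a\in\Gamma$ | $U^+$ | $V^+$ | $U^*T^+V^*$ |
|---|---|---|---|---|---|
| value | $\varepsilon$ | $a$ | $b$ | $d$ | $bd$ |

Let $K$ consist of the nonempty words that can be cut into segments whose values concatenate to a word of $\mathit{Reach}$. Since $\mathit{Reach}$ is closed under subwords, it is regular, and so is $K$. Only closure under $\rightsquigarrow$ remains to be checked.

The step that produces $T$ applies a rule of the lossy system to the total value. Every other step keeps the value or passes to a subword:

- Duplicating a letter, merging two letters inside a segment, and merging $ss$ keep the value.
- Merging $UU$ or $VV$ across a boundary shortens or removes a segment $U^+$ or $V^+$. Merging $TT$ across a boundary joins two segments, turning $bdbd$ into $bd$.
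- In $sT\rightsquigarrow U$, the letter $T$ starts a segment $T^jV^i$. This becomes $UT^{j-1}V^i$, which can be cut with value $bd$ or $b$. The step $Ts\rightsquigarrow V$ is symmetric.
- In $UV\rightsquigarrow s$, the two letters belong to segments $U^+$ and $V^+$, which shorten or disappear.
- The steps $sUs\rightsquigarrow b$ and $sVs\rightsquigarrow d$ keep the value, and $sas\rightsquigarrow s$ deletes a letter. □

### Proof of Lemma 7

The start letter produces a tape with one cell, two end markers and one head letter. All other rules rewrite a bounded neighbourhood of the head, and they never create another head or end marker. They implement two phases.

The first phase proceeds in rounds. The head blanks the tape between the markers, returns to the left marker, and simulates $M$. If $M$ moves onto the right marker, one cell is inserted and a new round starts. At any time, the head may instead return to the left marker and enter the second phase.

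Without losses, every finite tape length $n$ with $1\le n\le n_M$ is reached. No greater length is reached even with losses. Indeed, consider a round that starts with $n\le n_M$ cells. If a cell is lost, the round ends with at most $n$ cells. If none is lost, the simulation is faithful, and a cell is inserted only if $n<n_M$.

In the second phase, the head repeatedly sweeps from the left marker to the right marker, replacing every two cells by one. A sweep must process at least one pair. On completing it, the head writes one $e$ beyond the right marker and returns. Each completed sweep at least halves the number of cells, so $m$ sweeps require $2^m$ cells. Conversely, $2^m$ cells allow $m$ sweeps, after which all letters other than $e$ can be deleted. □
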